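# A short proof of the fixed point theorem for computable performance analysis of block-sparsity recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and elementary proof of the theorem of Tang and Nehorai that links the goodness measures of a sensing matrix to fixed points of scalar functions. We write down each fixed point in advance and check on which side of the diagonal the function lies. Continuity, uniqueness, and global convergence then follow from one monotonicity argument, and the semidefinite lower bound follows from the triangle inequality. The proof treats all the goodness measures at once. It also shows that the lower bound can be computed without iteration, by one semidefinite program per block.

**Keywords:** Block-sparsity recovery · Compressive sensing · Fixed points · Semidefinite programming

## 1 Introduction

A signal is block-sparse when its nonzero entries occupy only a few blocks of a fixed partition. Such signals occur in radar and array processing, where one must estimate $x$ from measurements

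$$y=Ax+w \tag{1}$$

with sensing matrix $A$ and noise $w$. The standard estimators minimize the block-$\ell_1$ norm. Their accuracy is guaranteed by the block restricted isometry property [3], but that property is hard to check for a given matrix.

Tang and Nehorai [8] bounded the recovery error by a goodness measure $\omega_\diamond$ instead. Their main result, stated in [8, Propositions 3–6 and Theorem 4], makes this bound computable. It says that $1/\omega_\diamond$ is the unique positive fixed point of a scalar function $f_s$. It also says that a semidefinite relaxation $g_s$ of $f_s$ has a unique positive fixed point $\eta^*$, that iteration converges to it, and that $\omega_\diamond\ge 1/\eta^*$.

Our main contribution is a simpler, self-contained proof of this result. The proof in [8] obtains continuity from Berge's maximum theorem and controls $f_s$ at infinity by splitting an unbounded sequence along the kernel of the matrix. It identifies the fixed point through an auxiliary fractional optimization with several cases. It then uses subsequence arguments for convergence and develops a separate uniqueness argument for $g_s$. We need none of these steps. Our tools are the triangle inequality, the attainment of extrema, and the convergence of bounded monotone sequences.

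As a by-product, we obtain a formula for $\eta^*$ whose evaluation takes as many semidefinite programs, of the same size, as a single evaluation of $g_s$. We also correct one auxiliary clause: the strict monotonicity asserted in [8] fails for some matrices. We prove it under a kernel condition that the original argument takes for granted. All other clauses are proved without any added hypothesis.

The closest earlier proofs are those of [8] and of its predecessor [9] for blocks of length one. We know of no simpler one, although we have not been able to consult the related journal articles [10, 11]. The later work [12] estimates similar measures by local nonconvex optimization.

Our ingredients are classical. Lemma 1 is the certificate inequality of Juditsky and Nemirovski [5]; block versions appear in [4] and underlie the relaxations in [8]. The use of a nondecreasing $F$ with nonincreasing $F(\eta)/\eta$ is familiar from Krasnosel'skii [6] and Yates [13]. Reading the root of a parametric minimum as an optimal ratio is Dinkelbach's device [2], and the change of variables in Corollary 1 is due to Charnes and Cooper [1] and Schaible [7]. Our arguments for concavity and strict monotonicity essentially follow [8].

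Section 2 fixes the notation and recalls the goodness measures. Section 3 states the results, and Section 4 concludes. The proofs are collected in the Appendix.

## 2 Notations and Goodness Measures

A vector $z\in\mathbb R^{np}$ consists of blocks $z_1,\dots,z_p\in\mathbb R^n$, and

$$\|z\|_{\mathrm b1}=\sum_i\|z_i\|_2,\qquad \|z\|_{\mathrm b\infty}=\max_i\|z_i\|_2 .$$

For matrices, $\|\cdot\|_2$ is the spectral norm. We write $\mathrm e_k$ for a standard basis vector and $\delta_{ij}$ for the Kronecker symbol. Throughout, $Q=[Q_1,\dots,Q_p]$ is any matrix with blocks $Q_j\in\mathbb R^{d\times n}$, and $\|\cdot\|_\diamond$ is any norm on $\mathbb R^d$.

**Definition 1** ([8]). For $s\ge1$, the goodness measure of $Q$ is

$$\omega=\omega_\diamond(Q,s)=\min\{\|Qz\|_\diamond:\ \|z\|_{\mathrm b\infty}=1,\ \|z\|_{\mathrm b1}\le s\}. \tag{2}$$

To see its role, let $x$ in (1) have at most $k$ nonzero blocks, and let $\|w\|_2\le\varepsilon$. By [8, Theorem 1], any minimizer $\hat x$ of $\|z\|_{\mathrm b1}$ subject to $\|y-Az\|_2\le\varepsilon$ satisfies

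$$\|\hat x-x\|_{\mathrm b\infty}\le \frac{2\varepsilon}{\omega_2(A,2k)}. \tag{3}$$

The block Dantzig selector and the block LASSO obey similar bounds involving $\omega_{\mathrm b\infty}(A^TA,s)$. These bounds and the random matrix estimates of [8] are separate results, which we neither use nor reprove.

We also fix a norm $\nu$ on $\mathbb R^{d\times n}$ such that

$$\|P^Tv\|_2\le\nu(P)\|v\|_\diamond\quad\text{for all } P\in\mathbb R^{d\times n},\ v\in\mathbb R^d. \tag{4}$$

This covers both settings of [8]:

- **(I)** $Q=A$, $\diamond=2$, and $\nu(P)=\|P\|_2$.
- **(II)** $Q=A^TA$, $\diamond=\mathrm b\infty$, and $\nu(P)=\sum_l\|P^l\|_2$, where $P^1,\dots,P^p$ are the $n\times n$ blocks of $P$. Here (4) holds because $P^Tv=\sum_l(P^l)^Tv_l$.

## 3 Fixed Point Analysis of $\omega_\diamond$

### 3.1 Positivity of $\omega_\diamond$

For $P\in\mathbb R^{d\times n}$, put $a_i(P)=\max_j\|\delta_{ij}\mathrm I_n-P^TQ_j\|_2$, and note that $a_i(0)=1$. Define

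$$s^*=\min_{z\ne0,\ Qz=0}\frac{\|z\|_{\mathrm b1}}{\|z\|_{\mathrm b\infty}},\qquad \frac1{s_*}=\max_i\,\inf_P a_i(P),$$

with $\min\emptyset=1/0=\infty$. Since the minimum in (2) is attained, $\omega>0$ whenever $s<s^*$. The following lemma, proved in Appendix 5.1, shows that the computable condition $s<s_*$ suffices.

**Lemma 1.** *For all $i$, $P$, and $z$,*

$$\|z_i\|_2\le a_i(P)\|z\|_{\mathrm b1}+\nu(P)\|Qz\|_\diamond. \tag{5}$$

*In particular, $s_*\le s^*$.*

### 3.2 The Fixed Point That Determines $\omega_\diamond$

For $s>1$ and $\eta\ge0$, let

$$f_s(\eta)=\max\{\|z\|_{\mathrm b\infty}:\ \|z\|_{\mathrm b1}\le s\eta,\ \|Qz\|_\diamond\le1\}. \tag{6}$$

We will check only three properties of this function and of its relaxations.

**Definition 2.** A function $F:[0,\infty)\to[0,\infty)$ *crosses at* $\tau\in(0,\infty)$ if

- **(a)** $F(\eta)=s\eta$ for all sufficiently small $\eta\ge0$;
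- **(b)** $F$ is nondecreasing, and $F(\eta)/\eta$ is nonincreasing on $(0,\infty)$;
- **(c)** $F(\eta)>\eta$ for $0<\eta<\tau$, and $F(\eta)<\eta$ for $\eta>\tau$.

**Proposition 1.** *If $1<s<s^*$, then $f_s$ crosses at $1/\omega$.*

Appendix 5.2 contains the proof.

### 3.3 The Fixed Point of the Relaxation

For $s>1$ and $\eta\ge0$, let

$$g_{s,i}(\eta)=\min_P\{s\eta\,a_i(P)+\nu(P)\},\qquad g_s(\eta)=\max_i g_{s,i}(\eta). \tag{7}$$

The minimum is attained because the objective is continuous and at least $\nu(P)$. In setting (I) these are the functions $g_{s,i},g_s$ of [8], and in setting (II) they are the functions called $h_{s,i},h_s$ there. By (5),

$$\|z_i\|_2\le g_{s,i}(\eta)\quad\text{for every $i$ and every $z$ feasible in (6).} \tag{8}$$

Hence $f_s\le g_s$, which is [8, Proposition 4].

Each $P$ contributes to (7) a straight line as a function of $\eta$. Solving for the point where this line meets the diagonal leads to the quantities

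$$q_i(P)=\frac{1-s\,a_i(P)}{\nu(P)}\quad(P\ne0),\qquad \theta_i=\sup_{P\ne0}q_i(P). \tag{9}$$

**Proposition 2.** *If $1<s<s_*$, then $0<\theta_i<\infty$ for every $i$, and $\min_i\theta_i\le\omega$. The function $g_{s,i}$ is concave and crosses at $\eta_i^*:=1/\theta_i$. The function $g_s$ crosses at $\eta^*:=\max_i\eta_i^*$.*

Appendix 5.3 contains the proof.

### 3.4 The Main Theorem

The two propositions yield the theorem of Tang and Nehorai, as shown in Appendix 5.4. The statement combines [8, Propositions 3, 5, 6 and Theorem 4].

**Theorem 1.** *Let $(F,\tau)$ be $(f_s,1/\omega)$ with $1<s<s^*$, or one of $(g_{s,i},\eta_i^*)$ and $(g_s,\eta^*)$ with $1<s<s_*$. Then:*

1. *$F$ is nondecreasing and continuous, and indeed $s$-Lipschitz. Each $g_{s,i}$ is concave.*
2. *$\tau$ is the only positive fixed point of $F$. Moreover, $F(\eta)>\eta$ on $(0,\tau)$ and $F(\eta)<\eta$ on $(\tau,\infty)$.*
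3. *For each $\epsilon>0$ there are $\rho_1>1>\rho_2$ such that $F(\eta)>\rho_1\eta$ for $0<\eta\le(1-\epsilon)\tau$, and $F(\eta)<\rho_2\eta$ for $\eta\ge(1+\epsilon)\tau$.*
4. *$F(\eta)=s\eta$ for all small $\eta\ge0$. For some $\rho<1$, we have $F(\eta)<\rho\eta$ for all large $\eta$.*
5. *For $\eta>0$, the value $F(\eta)$ lies between $\eta$ and $\tau$. From every $\eta_0>0$, the iteration $\eta_{t+1}=F(\eta_t)$ converges monotonically to $\tau$.*
6. *If for each $i$ some $v\in\ker Q$ has $v_i\ne0$, then $F$ is strictly increasing.*

*Finally, for $1<s<s_*$, the positive fixed point of $g_s$ satisfies*

$$\eta^*=\max_i\eta_i^*\ \ge\ \frac1{\omega_\diamond(Q,s)}. \tag{10}$$

**Remark.** The condition in property 6 is absent from the statements in [8], but the proof in [8, Appendix 8.7] assumes that such kernel vectors exist. It cannot simply be dropped, however wide the matrix is. In setting (I), take $n=1$, $p\ge3$, and

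$$Q=\begin{bmatrix}1&0&\cdots&0\\0&2&\cdots&2\end{bmatrix}.$$

Then $a_1(\mathrm e_1)=0$ and $a_i(\mathrm e_2/4)=1/2$ for $i\ge2$. Thus $s_*\ge2$ and $g_s(\eta)\le\max\{1,\ s\eta/2+1/4\}$. The vector $z=\mathrm e_1$ gives $f_s(\eta)\ge1$ when $s\eta\ge1$. Since $f_s\le g_s$, both functions equal $1$ throughout $1\le s\eta\le3/2$.

### 3.5 Computing the Lower Bound without Iteration

Rescaling the ratio in (9) turns it into a convex program. The proof is in Appendix 5.5.

**Corollary 1.** *If $1<s<s_*$, then*

$$\frac1{\eta_i^*}=\max_{t\in\mathbb R,\ \nu(R)\le1}\Big\{t-s\max_j\|t\,\delta_{ij}\mathrm I_n-R^TQ_j\|_2\Big\}. \tag{11}$$

In setting (I), this is the semidefinite program that maximizes $t-s\lambda$ over $(t,\lambda,R)$ subject to

$$\begin{bmatrix}\lambda \mathrm I_n&t\delta_{ij}\mathrm I_n-R^TQ_j\\ t\delta_{ij}\mathrm I_n-Q_j^TR&\lambda \mathrm I_n\end{bmatrix}\succeq0\quad(1\le j\le p),\qquad \begin{bmatrix}\mathrm I_d&R\\R^T&\mathrm I_n\end{bmatrix}\succeq0 .$$

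It has the same size as the program used in [8] to evaluate $g_{s,i}$ at one point. In setting (II), the last constraint becomes $\sum_l\|R^l\|_2\le1$, which is also semidefinite representable. In both settings, the smallest of the $p$ optimal values is the lower bound $1/\eta^*$ on $\omega$.

## 4 Conclusions

We proved the fixed point theorem of [8] by locating the fixed points first and deducing the analytic properties afterwards. One argument covers the exact function and both relaxations. It also replaces fixed point iteration and bisection by $p$ independent semidefinite programs that return the same bound. We have not compared running times numerically.

## 5 Appendix: Proofs

### 5.1 Proof of Lemma 1

Apply the triangle inequality and (4) to the identity

$$z_i=\sum_j(\delta_{ij}\mathrm I_n-P^TQ_j)z_j+P^TQz .$$

This gives (5). If $Qz=0$, taking the infimum over $P$ and then the maximum over $i$ gives $\|z\|_{\mathrm b\infty}\le\|z\|_{\mathrm b1}/s_*$. Hence $s_*\le s^*$. ∎

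### 5.2 Proof of Proposition 1

By (6), $f_s$ is nondecreasing and $f_s(0)=0$. For $\eta>0$, substituting $\eta z$ for $z$ gives

$$\frac{f_s(\eta)}\eta=\max\{\|z\|_{\mathrm b\infty}:\ \|z\|_{\mathrm b1}\le s,\ \|Qz\|_\diamond\le1/\eta\}. \tag{12}$$

This feasible set shrinks as $\eta$ grows, which proves (b). The maximum is at most $s$, and it equals $s$ once $\eta$ is so small that $s\mathrm e_1$ is feasible. This proves (a).

For (c), first let $1/\eta<\omega$. If a feasible $z$ in (12) had $\|z\|_{\mathrm b\infty}\ge1$, then $z/\|z\|_{\mathrm b\infty}$ would also be feasible, and (2) would give $\omega\le1/\eta$. So the maximum is less than $1$.

Now let $1/\eta>\omega$. Take a minimizer $z$ in (2) and an index $i$ with $\|z_i\|_2=1$. Let $u$ agree with $z$ on block $i$ and vanish elsewhere. For $0<\lambda\le1$, the vector

$$z'=(1-\lambda)z+\lambda su$$

satisfies $\|z'\|_{\mathrm b1}\le s$ and $\|z'_i\|_2=1+\lambda(s-1)>1$. Since $\|Qz\|_\diamond=\omega<1/\eta$, the vector $z'$ is feasible in (12) for small $\lambda$. So the maximum exceeds $1$. ∎

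### 5.3 Proof of Proposition 2

The function $g_{s,i}$ is a minimum of affine functions with nonnegative slopes and intercepts, so it is concave and satisfies (b). Choosing $P=0$ gives $g_{s,i}(\eta)\le s\eta$. Let $u$ be a Euclidean unit vector supported on block $i$. For small $\eta\ge0$, the vector $s\eta u$ is feasible in (6), so (8) gives $g_{s,i}(\eta)\ge s\eta$. This proves (a).

Since $s<s_*$, some $P$ has $s\,a_i(P)<1$, and $P\ne0$ because $s>1$. Hence $\theta_i>0$. Rearranging (5) gives

$$\theta_i\le\|Qz\|_\diamond\quad\text{whenever }\|z_i\|_2=1\text{ and }\|z\|_{\mathrm b1}\le s.$$

Taking $z=u$ shows that $\theta_i<\infty$. Taking a minimizer in (2), with $i$ the index of a longest block, shows that $\min_i\theta_i\le\omega$.

For (c), observe that every $P\ne0$ satisfies

$$s\eta\,a_i(P)+\nu(P)-\eta=\nu(P)\big(1-\eta\,q_i(P)\big). \tag{13}$$

If $\eta>1/\theta_i$, this is negative for some $P$, so $g_{s,i}(\eta)<\eta$. If $0<\eta<1/\theta_i$, it is positive for every $P\ne0$, and for $P=0$ the left side is $(s-1)\eta>0$. The minimum in (7) is attained, so $g_{s,i}(\eta)>\eta$.

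Finally, (a) and (b) pass to finite maxima. On $(0,\max_i\eta_i^*)$ some $g_{s,i}$ lies above the diagonal, and beyond $\max_i\eta_i^*$ all of them lie below it. Hence $g_s$ crosses at $\eta^*$. ∎

### 5.4 Proof of Theorem 1

Concavity and (10) are contained in Proposition 2. By Propositions 1 and 2, $F$ crosses at $\tau$. Put $r(\eta)=F(\eta)/\eta$, which is nonincreasing and at most $s$ by (a) and (b).

1. For $0<\xi\le\eta$,
$$0\le F(\eta)-F(\xi)\le r(\xi)(\eta-\xi)\le s(\eta-\xi).$$
The outer bounds also hold for $\xi=0$, because $F(0)=0$ and $r\le s$.

2. Continuity and (c) give $F(\tau)=\tau$, and (c) excludes any other positive fixed point.

3. By (c), we can choose $\rho_1$ and $\rho_2$ with
$$r((1+\epsilon)\tau)<\rho_2<1<\rho_1<r((1-\epsilon)\tau).$$
They work because $r$ is nonincreasing. For $\epsilon\ge1$, the claim about $\rho_1$ is vacuous.

4. This follows from (a) and property 3.

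5. By monotonicity and property 2, we have $\eta\le F(\eta)\le\tau$ for $0<\eta\le\tau$, and $\tau\le F(\eta)\le\eta$ for $\eta\ge\tau$. The iterates are therefore monotone and stay between $\eta_0$ and $\tau$. Their limit is a positive fixed point, so it equals $\tau$.

6. Applying (5) to a kernel vector with $v_i\ne0$ shows that $a_i(P)>0$ for every $P$. Thus $g_{s,i}$ is an attained minimum of strictly increasing functions. It is therefore strictly increasing, and so is $g_s$.

   For $f_s$, let $0\le\xi<\eta$. Take a maximizer $z$ for $f_s(\xi)$ and an index $i$ with $\|z_i\|_2=f_s(\xi)$. Choose $v\in\ker Q$ with $v_i\ne0$, and adjust its length and sign so that $\|v\|_{\mathrm b1}=s(\eta-\xi)$ and $z_i^Tv_i\ge0$. Then $z+v$ is feasible for $f_s(\eta)$, and $\|z_i+v_i\|_2>\|z_i\|_2$. ∎

### 5.5 Proof of Corollary 1

For $P\ne0$, the pair $t=1/\nu(P)$, $R=P/\nu(P)$ is feasible in (11) and has value $q_i(P)$.

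Conversely, a feasible pair with positive value has $t>0$. With $P=R/t$, its value is $t(1-s\,a_i(P))$. Positivity forces $P\ne0$, and feasibility gives $t\le1/\nu(P)$, so the value is at most $q_i(P)$. Since $\theta_i>0$, the supremum in (11) equals $\theta_i=1/\eta_i^*$.

The supremum is attained: a minimizer $P$ in (7) at $\eta=\eta_i^*$ is nonzero because $s>1$, and (13) then gives $q_i(P)=\theta_i$. ∎

## References

1. Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Res. Logist. Quart. **9**, 181–186 (1962)
2. Dinkelbach, W.: On nonlinear fractional programming. Management Sci. **13**, 492–498 (1967)
3. Eldar, Y.C., Mishali, M.: Robust recovery of signals from a structured union of subspaces. IEEE Trans. Inform. Theory **55**, 5302–5316 (2009)
4. Juditsky, A., Kılınç Karzan, F., Nemirovski, A., Polyak, B.: Accuracy guaranties for $\ell_1$ recovery of block-sparse signals. Ann. Statist. **40**, 3077–3107 (2012)
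5. Juditsky, A., Nemirovski, A.: On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. Math. Program. **127**, 57–88 (2011)
6. Krasnosel'skii, M.A.: Positive Solutions of Operator Equations. Noordhoff, Groningen (1964)
7. Schaible, S.: Parameter-free convex equivalent and dual programs of fractional programming problems. Z. Oper. Res. **18**, 187–196 (1974)
8. Tang, G., Nehorai, A.: Fixed point theory and semidefinite programming for computable performance analysis of block-sparsity recovery. arXiv:1110.1078 (2011)
9. Tang, G., Nehorai, A.: Verifiable and computable performance analysis of sparsity recovery. arXiv:1102.4868 (2011)
10. Tang, G., Nehorai, A.: Computable performance bounds on sparse recovery. IEEE Trans. Signal Process. **63** (2015)
11. Tang, G., Nehorai, A.: Semidefinite programming for computable performance bounds on block-sparsity recovery. IEEE Trans. Signal Process. **64** (2016)
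12. Wang, J., Zhou, Z., Yu, J.: Enhanced block sparse signal recovery based on $q$-ratio block constrained minimal singular values. arXiv:1908.11082 (2019)
13. Yates, R.D.: A framework for uplink power control in cellular radio systems. IEEE J. Sel. Areas Commun. **13**, 1341–1347 (1995)
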